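# The Price of Blinding: Adaptive Feedback in Arbitrary Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A blinded player receives no feedback for $m$ rounds after each change of action. Dekel, Hazan and Koren used the stability of exponential weights to show that one round of blinding leaves the regret rate of multi-armed and linear bandits unchanged. We ask whether blinding is free in every online learning problem, and we determine its worst-case price. A black-box reduction, which assumes nothing about stability or feedback structure, turns regret $O(T^\alpha)$ into blinded regret $O\big(T^\alpha(m\log T/\log\log T)^{1-\alpha}\big)$. This overhead is necessary. For each $\alpha\in[\frac12,1)$ we construct a bandit problem with minimax regret $\Theta(T^\alpha)$ whose blinded minimax regret matches our bound, for all $m$ up to a fixed power of $T$. In particular, one round of blinding can turn $\sqrt T$ into $\sqrt{T\log T/\log\log T}$, and never into anything larger.

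## 1 Introduction

In an *adversarial online learning problem*, a player repeatedly chooses an action, pays a loss that was fixed in advance, and receives some feedback. Its *regret* compares its total loss to that of the best single action. In the multi-armed bandit problem [3], the optimal regret over $T$ rounds is of order $\sqrt T$, and problems with this rate are called *easy* [1].

Dekel, Hazan and Koren [9] introduced the *blinded* bandit, in which changing the action temporarily suppresses the feedback. They proved that multi-armed and linear bandits keep their regret rates under blinding. Their argument needs a *stable* algorithm, one whose distribution over actions moves slowly in total variation, so that an unobserved round costs about as much as an observed one. Cesa-Bianchi et al. [6] developed this idea into a general wrapper for the related setting of composite anonymous feedback. Their bound, too, contains a term proportional to $T$ times the per-round movement of the base algorithm.

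Blinding makes sense well beyond these examples. Consider an engineer who tunes the continuous controls of a furnace and must let the sensors settle after every adjustment. This is a blinded convex bandit problem. Algorithms for convex bandits, such as that of [5], are intricate, and it would be convenient to use them without examining their stability. For a general problem it is not even clear that a good stable algorithm exists. We therefore ask: *how much can blinding increase the minimax regret of an online learning problem?*

We answer this question up to constant factors. Suppose that each switch blinds the player for $m$ rounds. Our first result converts any algorithm with regret $r(n)$ over $n$ rounds into a blinded algorithm with regret about
$$8mL\cdot r\Big(\frac{T}{8mL}\Big),\qquad L=O\Big(\frac{\log T}{\log\log T}\Big).$$
The best reduction we know of that needs no stability is mini-batching [2], which turns $\sqrt T$ into $T^{2/3}$. Ours preserves the exponent of $T$ in every problem. For example, it gives $\widetilde O(\sqrt{mT})$ regret for blinded bandit convex optimization in any fixed dimension.

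Our second result is that the factor $L$ cannot be improved. We construct an easy bandit problem whose blinded version has minimax regret $\Theta(\sqrt{T\log T/\log\log T})$, and a corresponding problem for every exponent between $\frac12$ and $1$. These lower bounds hold for all blinded strategies, whether or not they come from a reduction.

Section 2 defines the setting. Section 3 presents and analyzes the reduction, Section 4 proves the matching lower bound, and Section 5 discusses related settings and open problems.

## 2 Problem Setting

A *game* consists of an action set $\mathcal K$, an outcome set $\mathcal Y$, a loss function $\ell:\mathcal K\times\mathcal Y\to[0,1]$, and a feedback function $\phi$ on $\mathcal K\times\mathcal Y$. All four are known to the player. Sets are standard Borel spaces, and functions and strategies are measurable. In a *bandit game* we have $\phi=\ell$, so a bandit game is just a class of permitted loss functions on $\mathcal K$.

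The environment is oblivious: it fixes $y_1,\dots,y_T$ before play begins. We write $\ell_t(x)=\ell(x,y_t)$ and $\phi_t(x)=\phi(x,y_t)$. Figure 1 gives the protocol. The case $m=0$ is the ordinary game and the case $m=1$ is the model studied in [9], where general $m$ is also proposed.

> **Parameters:** a game, a horizon $T$, a blinding time $m\ge0$
>
> For $t=1,\dots,T$:
> 1. The player chooses $x_t\in\mathcal K$, possibly at random, and pays $\ell_t(x_t)$.
> 2. If $t>m$ and $x_{t-m}=\dots=x_t$, it sees $\phi_t(x_t)$. Otherwise it sees nothing.

*Figure 1: The $m$-blinded game.*

The player's regret is
$$R(T)=\mathbb E\Big[\sum_{t=1}^T\ell_t(x_t)\Big]-\inf_{x\in\mathcal K}\sum_{t=1}^T\ell_t(x).$$
The *minimax regret* $V_m(T)$ is the infimum, over strategies for the $m$-blinded game, of the supremum of $R(T)$ over outcome sequences.

## 3 Algorithm

We start from mini-batching [2]. Each action of a base algorithm is repeated for $B$ rounds, and the base algorithm is shown one random round of the batch, in the spirit of [4]. A blinded player cannot sample the first $m$ rounds of a batch. These rounds add $mT/B$ to the regret, which leads to the rate $T^{2/3}$.

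As in [9], we randomize the switching times. The new ingredient is their distribution. The probability that a batch has begun grows by a factor of $L$ every $m$ rounds, from $L^{-L}$ up to $1$. Except at the very start of this ramp, a batch that is being played can therefore be observed with conditional probability at least $1/L$. This is enough to sample each round exactly in proportion to the probability that the batch contains it.

Fix $m\ge1$ and group the rounds into $N=\lfloor T/m\rfloor$ consecutive *slots* of $m$ rounds, numbered from $1$. Let $L\ge2$ be the least integer with $L^L\ge N^2$, so that $L=O(\log T/\log\log T)$. Set
$$B=4L,\qquad n=\Big\lfloor\frac{N-L}{8L}\Big\rfloor .$$
Define two distribution functions on the integers:
$$F(j)=\begin{cases}0&j<0,\\ L^{\,j-L}&0\le j\le L,\\ 1&j>L,\end{cases}\qquad\qquad G(j)=\frac1B\sum_{i=j-B+1}^{j}F(i).$$
Write $F^{-1}(u)=\min\{j:F(j)\ge u\}$, and similarly for $G$.

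Algorithm 1 alternates between two copies of the base algorithm, a device borrowed from learning with delays [11]. Here it serves to make each action independent of the boundaries of its own batch.

> **Algorithm 1: Jittered Batching**
>
> **Input:** independent copies $\mathcal A_0,\mathcal A_1$ of an algorithm for the ordinary $n$-round game
>
> 1. Draw independent uniform $U_0,\dots,U_{2n}\in(0,1)$. Set $s_e=1+eB+F^{-1}(U_e)$.
> 2. For each $e<2n$, toss a fair coin to set $Z_e=U_e/2$ or $Z_e=(1+U_{e+1})/2$. Set $o_e=1+eB+G^{-1}(Z_e)$, and draw a round $\tau_e$ uniformly from slot $o_e$.
> 3. If $U_e\le L^{-L}$ for some $e<2n$, *abort* and play a fixed action throughout.
> 4. Otherwise, for $e=0,\dots,2n-1$:
>    - get the next action $z_e$ from $\mathcal A_{e\bmod2}$;
>    - play $z_e$ on the batch $I_e$, consisting of the rounds in slots $s_e,\dots,s_{e+1}-1$;
>    - return $\phi_{\tau_e}(z_e)$ to $\mathcal A_{e\bmod2}$.
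>
> Play a fixed action on rounds that belong to no batch.

The batches fit within the horizon because $s_{2n}-1\le2nB+L\le N$.

**Theorem 1.** *Consider any game, and suppose that $N\ge9L$. If the base algorithm has regret at most $r$ on every sequence of $n$ outcomes, then Algorithm 1 is a valid $m$-blinded strategy and*
$$R(T)\le8mL\,r+11mL .$$

The proof uses two lemmas. The first shows that the requested feedback is available.

**Lemma 1.** *For each $e<2n$ we have $o_e<s_{e+1}$. If $U_e>L^{-L}$, then also $o_e>s_e$.*

*Proof.* Whichever way the coin falls, $U_e/2\le Z_e\le(1+U_{e+1})/2$.

Let $j=F^{-1}(U_{e+1})\ge0$. At most $L$ integers $i\ge j$ have $F(i)<1$, so
$$1-G(j+B-1)=\frac1B\sum_{i=j}^{j+B-1}\big(1-F(i)\big)\le\frac{1-F(j)}4\le\frac{1-U_{e+1}}2\le1-Z_e .$$
Thus $G^{-1}(Z_e)<j+B$, which is the first claim.

Now let $j=F^{-1}(U_e)$. If $U_e>L^{-L}$, then $1\le j\le L$ and $U_e>F(j-1)=F(j)/L$. Summing a geometric series gives
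$$G(j)\le\frac{2F(j)}{B}=\frac{F(j-1)}2<\frac{U_e}2\le Z_e .$$
Thus $G^{-1}(Z_e)>j$, which is the second claim. □

Define the *ideal run* by omitting step 3 and supplying $\phi_{\tau_e}(z_e)$ whether or not it is observable. In this run, the regret on the batches is an exact multiple of the regret of the two copies.

**Lemma 2.** *In the ideal run, every $x\in\mathcal K$ satisfies*
$$\mathbb E\Big[\sum_{e=0}^{2n-1}\sum_{t\in I_e}\big(\ell_t(z_e)-\ell_t(x)\big)\Big]\le2mB\,r .$$

*Proof.* The variable $Z_e$ is uniform on $(0,1)$. Hence, for a round $t$ in slot $1+eB+j$,
$$\mathbb P(\tau_e=t)=\frac{G(j)-G(j-1)}m=\frac{F(j)-F(j-B)}{mB}=\frac{\mathbb P(t\in I_e)}{mB}.\tag{1}$$

The action $z_e$ is determined by $\tau_{e-2},\tau_{e-4},\dots$ and the internal randomness of its copy. Those sampled rounds depend only on $U_0,\dots,U_{e-1}$ and on their own draws in step 2. The pair $(I_e,\tau_e)$ depends only on $U_e,U_{e+1}$ and the draws in step 2 for index $e$. So $z_e$ is independent of $(I_e,\tau_e)$, and Eq. (1) gives
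$$\mathbb E\Big[\sum_{t\in I_e}\big(\ell_t(z_e)-\ell_t(x)\big)\Big]=mB\;\mathbb E\big[\ell_{\tau_e}(z_e)-\ell_{\tau_e}(x)\big].$$

Conditioned on all the $\tau_e$, each copy plays the ordinary game against a fixed sequence of $n$ outcomes. The expectations on the right therefore sum to at most $r$ over even $e$, and to at most $r$ over odd $e$. □

*Proof of Theorem 1.* If the algorithm does not abort, Lemma 1 shows that $z_e$ is played throughout slots $o_e-1$ and $o_e$. Round $\tau_e$ is then observed, so the strategy is valid and agrees with the ideal run.

Aborting has probability at most $2nL^{-L}\le1/N$, and so adds at most $T/N\le2m$ to the regret. The expected number of rounds outside the batches is $T-2nBm\le(9L+1)m$. Together with Lemma 2, this gives $R(T)\le8mLr+(9L+3)m$. Finally, $9L+3\le11L$. □

**Corollary 1.** *If a game satisfies $V_0(n)\le c\,n^\alpha$ for all $n\le T$, where $c\ge1$ and $0\le\alpha\le1$, then for every $m\ge1$,*
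$$V_m(T)\le19\,c\,T^\alpha(mL)^{1-\alpha}.$$

*Proof.* If $N\ge9L$, apply Theorem 1 and use $n\le T/(8mL)$ and $mL\le T$. Otherwise $T\le9mL$, and the bound $V_m(T)\le T$ suffices. □

For example, let $\mathcal K\subset\mathbb R^d$ be a convex body containing a unit ball, and allow all convex losses $\mathcal K\to[0,1]$. Lattimore [10] proved that this bandit game has $V_0(n)=O\big(d^{2.5}\sqrt n\log(n\operatorname{diam}\mathcal K)\big)$. Hence
$$V_m(T)=O\big(d^{2.5}\sqrt{mLT}\,\log(T\operatorname{diam}\mathcal K)\big).$$
The reduction also preserves polynomial running time, so it can be applied to the efficient algorithm of [5].

## 4 A Matching Lower Bound

We now show that Corollary 1 is tight. In this section, implicit constants depend only on $\alpha$.

**Theorem 2.** *For every $\alpha\in[\frac12,1)$ there is a bandit game with $V_0(T)=\Theta(T^\alpha)$ such that, for all sufficiently large $T$ and all $1\le m\le T^{(1-\alpha)/7}$,*
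$$V_m(T)=\Theta\left(T^\alpha\Big(\frac{m\log T}{\log\log T}\Big)^{1-\alpha}\right).$$
*The game depends on neither $T$ nor $m$.*

The game offers small prizes guarded by traps. Collecting the prizes safely requires a secret, which the player can buy by probing traps. A blinded player also pays for probing while it cannot see. The environment exploits this by making traps rapidly rarer after each new prize appears. It can sustain the decay for about $m\log T/\log\log T$ rounds before the traps become too rare to guard the prize.

We first build a game with richer feedback and with losses in $[-\frac18,\frac12]$. At the end we convert it to a bandit game.

**The game.** For each integer $g\ge1$, set
$$\epsilon=8^{-g},\qquad\sigma=4^{-g},\qquad h=\big\lceil2^{g/(1-\alpha)}\big\rceil,\qquad M=h^3,\qquad q=\frac{g^22^g}{M}<1 .$$
We attach a subscript $g$ when needed. These parameters satisfy
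$$M^{\alpha-1}\le\epsilon\le3M^{\alpha-1},\qquad\sigma\le\epsilon\sqrt h,\qquad\frac\sigma q=\frac{\epsilon M}{g^2}.\tag{2}$$

The nodes of *tree $g$* are the sequences of numbers in $[0,1]$ of length $0,\dots,h-1$, labeled with $g$. We write $u\preceq v$, and call $u$ an ancestor of $v$, if they lie in the same tree and $u$ is a prefix of $v$, possibly $v$ itself.

A *ticket at node $u$* is a pair $\theta=(u,\xi)$, where $\xi\in[0,1]$ is its *password*. A *plan* is a pair $(v,S)$, where $v$ is a node and $S$ is a set of tickets at ancestors of $v$, with at most $h^2$ tickets at each. Thus $|S|\le M$.

An action consists of a plan $(v,S)$, a finite set $Q$ of nodes (*queries*), a finite set $P$ of tickets (*probes*), and a *guess* $\zeta\in[0,1)$. Queries and probes may belong to any trees. Each tree has two kinds of outcomes, which use the parameters of that tree.

- A **prize** is a ticket $\theta$. The *plan loss* is $-\epsilon$ if $\theta\in S$ and $0$ otherwise.
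- A **trap** is a triple $(\theta,\kappa,c)$, where $\theta$ is a ticket at a node $u$, the *secret* $\kappa\succeq u$ is a leaf, and $c\in[0,1)$ is a *lock*. Plans in other trees have plan loss $0$. A plan in the same tree has plan loss
$$\sigma\,\mathbb 1\{v\not\preceq\kappa\}+\sigma\,\mathbb 1\{v=u\text{ and }\theta\in S\}.\tag{3}$$
If $\theta\in P$, the action also pays a *fee* of $\sigma$. The trap is *opened* if $\theta\in P$ and $(\zeta-c)\bmod1<q$.

The loss is the plan loss plus any fee. The feedback always contains the kind of outcome, the ticket $\theta$, and the loss. For a trap it also contains $\{v'\in Q:v'\preceq\kappa\}$, and it contains $\kappa$ if the trap is opened.

The two events in Eq. (3) are disjoint. The *empty plan*, which consists of the root of tree $1$ and no tickets, always has plan loss $0$.

**Playing without blinding.** Our strategy combines online gradient descent [12] over plans with occasional paid exploration, as is customary in partial monitoring [7].

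Call tree $g$ *active* if $M_g\le T$. The strategy ignores outcomes in other trees. By Eq. (2),
$$\epsilon\sqrt{MT}\le3T^\alpha\ \text{ in active trees},\qquad\epsilon T\le3T^\alpha\ \text{ in inactive trees}.\tag{4}$$

Let $\Theta_t$ be the set of tickets seen as prizes before round $t$. Let $\mathcal N_t$ consist of the active roots, the ancestors of the nodes of these tickets, and the ancestors of the secrets of traps opened before round $t$. A trap on round $t$ is *live* if its ticket is in $\Theta_t$. Whether a trap is live depends only on the outcome sequence.

On round $t$ the player queries $Q=\mathcal N_t$ and draws $\zeta$ uniformly. For each active tree, let
$$\gamma=\frac1{g^2}\sqrt{\frac MT}\le1,\qquad b=\Big\lceil\frac{\epsilon T}\sigma\Big\rceil\le\frac{2\epsilon T}\sigma .$$
The last inequality holds because $T\ge M\ge2^g$. If fewer than $2b$ live traps have occurred in this tree so far, then with probability $\gamma$ the player puts all of the tree's tickets from $\Theta_t$ into $P$. It makes no other probes. These random choices are all independent.

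To choose a plan, the player works with *marked plans*. These are plans with a private mark $k\in\{\mathrm f,\mathrm p\}$, for *final* or *provisional*. A provisional plan stands in for a deeper plan whose node is not yet known. Take orthonormal vectors $\mathbf e_g,\mathbf e_{v,k},\mathbf e_\theta,\mathbf e'_\theta$, and represent a marked plan in tree $g$ by
$$\psi(v,S,k)=\mathbf e_g+\frac{\mathbf e_{v,k}}{\sqrt h}+\frac1{\sqrt M}\sum_{\theta\in S}\mathbf e_\theta+\frac{\mathbb 1\{k=\mathrm f\}}h\sum_{\theta\in S\text{ at }v}\mathbf e'_\theta .$$
Let $\mathcal C_t$ be the convex hull of $0$ and the vectors $\psi(v,S,k)$ with $v\in\mathcal N_t$ and $S\subseteq\Theta_t$. This is a finite-dimensional polytope. Playing $0$ means playing the empty plan.

Define $f_t=0$ for an outcome in an inactive tree. In an active tree, define $f_t=-\epsilon\sqrt M\,\mathbf e_\theta$ for a prize, and
$$f_t=\sigma\Big(\mathbf e_g+h\,\mathbf e'_\theta-\sqrt h\sum_{v\in\mathcal N_{t+1},\ v\preceq\kappa}\big(\mathbf e_{v,\mathrm f}+\mathbb 1\{\text{not live}\}\,\mathbf e_{v,\mathrm p}\big)\Big)$$
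for a trap. The player can compute $f_t$ from its feedback, and $f_t$ does not depend on the plan it played. By Eqs. (2) and (4),
$$\|f_t\|^2\le\max\{\epsilon^2M,\ 4\sigma^2h^2\}\le4\epsilon^2M\le36\,T^{2\alpha-1}.\tag{5}$$

For $v\in\mathcal N_{t+1}$, the inner product $f_t\cdot\psi(v,S,k)$ equals the plan loss of $(v,S)$, with one exception. When a provisional plan meets a trap in its own tree,
$$f_t\cdot\psi(v,S,\mathrm p)=\sigma\,\mathbb 1\{v\not\preceq\kappa\ \text{ or the trap is live}\}.\tag{6}$$
If $S\subseteq\Theta_t$, this is at least the plan loss.

The player starts at $w_1=0$. On round $t$ it plays a random one of the vectors generating $\mathcal C_t$, drawn with mean $w_t$. It then lets $w_{t+1}$ be the Euclidean projection of $w_t-\eta f_t$ onto $\mathcal C_{t+1}$, where $\eta=T^{-\alpha}$. By the preceding paragraph, its expected total plan loss is at most $\mathbb E[\sum_tf_t\cdot w_t]$.

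**Lemma 3.** *Fix a plan $(v^*,S^*)$ in an active tree. Let $v_t$ be the deepest ancestor of $v^*$ in $\mathcal N_{t+1}$. Let $w_t^*$ represent the plan $(v_t,S^*\cap\Theta_{t+1})$, marked final if and only if $v_t=v^*$. Then, on every run,*
$$\sum_{t=1}^Tf_t\cdot w_t\le21\,T^\alpha+\min\Big\{0,\ \sum_{t=1}^Tf_t\cdot w_t^*\Big\}.$$

*Proof.* Each ticket in $S^*\cap\Theta_{t+1}$ lies at an ancestor of $v^*$ in $\mathcal N_{t+1}$, hence at an ancestor of $v_t$. So $w_t^*$ is well defined and belongs to $\mathcal C_{t+1}$. The projection inequality gives
$$2\eta\,f_t\cdot(w_t-w_t^*)\le\|w_t-w_t^*\|^2-\|w_{t+1}-w_t^*\|^2+\eta^2\|f_t\|^2.\tag{7}$$

Put $w_0^*=0$. In each coordinate, the vectors $\psi$ take only the value $0$ and one positive value, and $w_t$ lies between the two. Therefore
$$\|w_t-w_t^*\|^2-\|w_t-w_{t-1}^*\|^2\le\|w_t^*-w_{t-1}^*\|^2 .$$

We sum the right side over $t$, treating the four terms of $\psi$ separately. Coordinates of the first, third and fourth terms never return to zero once they are positive, so each of these terms contributes at most $1$. The second term visits at most $h$ coordinates and enters and leaves each at most once, so it contributes at most $2$.

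Summing Eq. (7) and using Eq. (5), we obtain
$$\sum_tf_t\cdot(w_t-w_t^*)\le\frac5{2\eta}+18\eta T^{2\alpha}\le21\,T^\alpha .$$
The same bound holds with $0$ in place of every $w_t^*$. □

**Lemma 4.** *The game satisfies $T^\alpha/8\le V_0(T)\le44\,T^\alpha$ for all $T$.*

*Proof.* The strategy pays fees only on the first $2b$ live traps of each active tree. By Eq. (4), its expected fees are at most
$$\sum_{g\text{ active}}2b\gamma\sigma\le\sum_{g\text{ active}}\frac{4\epsilon\sqrt{MT}}{g^2}\le20\,T^\alpha .$$

Fix a competing action. Its fees are nonnegative, so it suffices to consider its plan $(v^*,S^*)$, whose total plan loss we denote by $\Lambda\ge-\epsilon T$. We claim that
$$\mathbb E\Big[\sum_tf_t\cdot w_t\Big]\le\Lambda+24\,T^\alpha,\tag{8}$$
which proves the upper bound. If $\Lambda\ge0$ or the plan's tree is inactive, then $\Lambda\ge-3T^\alpha$, and Eq. (8) follows from the comparison with $0$ in the proof of Lemma 3. So assume that the tree is active and $\Lambda<0$.

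Call a trap in this tree *consistent* if $v^*\preceq\kappa$. Each inconsistent trap costs the plan $\sigma$. Since $\Lambda<0$, there are fewer than $b$ inconsistent traps. The first $b$ consistent live traps are therefore among the first $2b$ live traps, and each of them is opened independently with probability $\gamma q$. Opening any one of them reveals a leaf below $v^*$.

Let $Y$ count the rounds $t$ with a consistent live trap and $v^*\notin\mathcal N_{t+1}$. Then
$$\mathbb E[\min\{Y,b\}]\le\sum_{i=1}^b(1-\gamma q)^i\le\frac1{\gamma q}.$$

We now compare $f_t\cdot w_t^*$ with the plan loss of $(v^*,S^*)$ on round $t$.

- On prizes, and on outcomes in other trees, they are equal.
- On a trap in this tree with $v_t=v^*$, the former is no larger, because it uses a subset of $S^*$.
- On a trap in this tree with $v_t\ne v^*$, Eq. (6) applies. If the trap is inconsistent, the plan loss is $\sigma$ and the former is no larger. If it is consistent, the former is $\sigma\,\mathbb 1\{\text{live}\}$.

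Hence $\sum_tf_t\cdot w_t^*\le\Lambda+\sigma Y$. Since $\Lambda\ge-\sigma b$, we have $\min\{0,\Lambda+\sigma Y\}\le\Lambda+\sigma\min\{Y,b\}$. Lemma 3 now yields Eq. (8), because
$$\frac{\sigma}{\gamma q}=\epsilon\sqrt{MT}\le3T^\alpha .$$

For the lower bound, take the least $g$ with $M_g\ge T$. Then $\epsilon_g\ge T^{\alpha-1}/8$: this is immediate for $g=1$, and otherwise follows from Eq. (2) for $g-1$. Present $T$ prizes with independent uniform passwords along a fixed path in tree $g$, at most $h^2$ per node. Almost surely the player collects none of them, while a single plan collects them all. □

**Playing with blinding.** Next we construct an environment in which a blinded player cannot achieve negative expected loss, although a fixed plan collects a prize on most rounds.

Let $m\le T^{(1-\alpha)/7}$ and $\mu=\lceil m/2\rceil$. For tree $g$, set
$$\lambda=(2g)^3,\qquad D=\Big\lfloor\frac g{6\log_2(2g)}\Big\rfloor,\qquad T_g=(h-1)h^2D\mu .$$
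Choose the largest $g$ with $T_g\le T$. Since $\mu\le T^{1/14}$ and $T_{g+1}/T_g=O(1)$ for large $g$, for large $T$ we have
$$T_g=\Theta(T),\qquad g=\Theta(\log T),\qquad D=\Theta\Big(\frac{\log T}{\log\log T}\Big).\tag{9}$$
Moreover, $M\ge T_g/(D\mu)=\Omega(T^{13/14}/\log T)$. Eq. (2) then gives $2^{g/2}\ge(M^{1-\alpha}/3)^{1/6}\ge T^{(1-\alpha)/7}\ge\mu$ for large $T$. Since also $\lambda^D\le2^{g/2}$,
$$\frac{\lambda^{-D}}\mu\ge2^{-g}=\frac\epsilon\sigma.\tag{10}$$

Draw a leaf $\kappa=(\kappa_1,\dots,\kappa_{h-1})$ with independent uniform entries, and write $u_j=(\kappa_1,\dots,\kappa_j)$. Divide the first $T_g$ rounds into *stages* $j=0,\dots,h-2$. Each stage has $h^2$ *steps*, and each step has $D$ *frames* of $\mu$ rounds. The environment makes the following independent draws.

- Each step of stage $j$ gets a ticket at $u_j$ with a uniform password.
- Each frame gets a uniform lock.
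- Each round in frame $a\in\{1,\dots,D\}$ of a step is a *trigger* with probability $p_a=\lambda^{-a}/\mu$.

From the first trigger of a frame to the end of that frame, the outcome is the trap with the step's ticket, the secret $\kappa$, and the frame's lock. On all other rounds of the step, the outcome is the prize with the step's ticket.

Rounds after $T_g$ are prizes at the root with fresh uniform passwords. Almost surely they contribute zero loss to the player and to the competitor used below, so we disregard them.

Frame $a$ contains a trap with probability at most $\lambda^{-a}$. Its expected number of traps is
$$\sum_{i=1}^\mu\big(1-(1-p_a)^i\big)\ge\sum_{i=1}^\mu\frac{ip_a}2\ge\frac{\mu\lambda^{-a}}4.\tag{11}$$

Fix a deterministic $m$-blinded player. Let $\rho$ be the first round on which it opens a trap and sees the feedback, with $\rho=\infty$ if there is none. Let $\mathcal F_t$ be generated by $\kappa$, all passwords, the trigger indicators before round $t$, and the locks of frames that start before round $t$. Both $x_t$ and the event $\{t\le\rho\}$ are $\mathcal F_t$-measurable.

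**Lemma 5.** *The player's expected total plan loss is at least $-\epsilon T_g\,\mathbb P(\rho<\infty)$.*

*Proof.* We first show that almost surely, on rounds $t\le\rho$ of stage $j$, the player's node $v$ does not satisfy $u_{j+1}\preceq v$.

Simulate the game through stage $j$ with two changes: no trap is opened, and every node deeper than $j$ is treated as a non-ancestor of $\kappa$, both in the loss and in the answers to queries. The simulation does not depend on $\kappa_{j+1}$, and its actions mention finitely many nodes. Almost surely none of them has entry $j+1$ equal to $\kappa_{j+1}$. On that event, induction on $t$ shows that the real and simulated actions agree for all $t\le\rho$ through stage $j$. This proves the assertion.

Now consider a round $t\le\rho$ in stage $j$. If the plan does not hold the current ticket, its plan loss is nonnegative. If it does, then $u_j\preceq v$, so either $v=u_j$ or $v\not\preceq\kappa$. In both cases a trap costs it $\sigma$. Given $\mathcal F_t$, the round is a trap with probability at least $p_D$. By Eq. (10), the conditional expected plan loss is at least $p_D\sigma-\epsilon\ge0$.

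Each round after $\rho$ has plan loss at least $-\epsilon$, and the lemma follows. □

**Lemma 6.** *The player's expected total fees are at least $\epsilon T_g\,\mathbb P(\rho<\infty)$.*

*Proof.* Say that a *trial* starts on round $t$ if all of the following hold:

- $x_{t-1}\ne x_t=x_{t+1}=\dots=x_{t+m}$;
- rounds $t$ and $t+m$ belong to the same step;
- the action $x_t$ probes the ticket of that step.

After a switch on round $t$, the player sees nothing on rounds $t,\dots,t+m-1$, whatever it does. Hence the event that a trial starts on round $t$ is $\mathcal F_t$-measurable.

Since $m\ge2\mu-1$, the blind interval $[t,t+m-1]$ of a trial contains a complete frame. Let $a(t)$ be the index, within the step, of the first such frame, and put
$$W=\sum_t\lambda^{-a(t)}\,\mathbb P(\text{a trial starts on round }t).$$
The triggers of that frame are independent of $\mathcal F_t$, and distinct trials have disjoint blind intervals. By Eq. (11), the expected fees are at least $\sigma\mu W/4$.

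The action on the first round of a step is independent of that step's password, so almost surely it does not probe the step's ticket. Suppose that $\rho<\infty$, and consider the maximal run of identical actions ending on round $\rho$. This run starts after the first round of the step and lasts at least $m+1$ rounds, so it starts with a trial, on some round $t$. Since $\rho\ge t+m$, the guess of that trial matches the lock of a frame $a>a(t)$ of the same step, and that frame contains a trap.

The locks and triggers of these later frames are independent of each other and of $\mathcal F_t$. For a trial starting on round $t$, such a match therefore has conditional probability at most
$$\sum_{a>a(t)}q\lambda^{-a}\le\frac{2q}\lambda\,\lambda^{-a(t)} .$$
A union bound gives $\mathbb P(\rho<\infty)\le2qW/\lambda$. By Eq. (2), the expected fees are thus at least
$$\frac{\lambda\mu\sigma}{8q}\,\mathbb P(\rho<\infty)=\epsilon\,gM\mu\;\mathbb P(\rho<\infty).$$
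Finally, $gM\mu\ge T_g$ because $D\le g$. □

*Proof of Theorem 2.* By Lemmas 5 and 6, every deterministic blinded player has nonnegative expected loss in this environment. Conditioning on internal randomness extends this to all players.

Consider the action with no probes whose plan has node $\kappa$ and holds the tickets of all steps. None of these tickets is at $\kappa$ itself, so the action pays nothing on traps. It collects every prize in the first $T_g$ rounds, and each of those rounds is a prize with probability at least $1-1/\lambda\ge\frac12$. Averaging over the environment, and using $\epsilon\ge M^{\alpha-1}$ and $M\le2T_g/(D\mu)$, we get
$$V_m(T)\ge\frac{\epsilon T_g}2\ge\frac12\,T_g^{\,\alpha}\Big(\frac{D\mu}2\Big)^{1-\alpha}.$$
By Eq. (9), this has the required order.

It remains to obtain a bandit game. We use the standard device of writing the feedback into the low-order digits of the loss. For an action $x$, let $g(x)$ be the largest index of a tree that it mentions. All losses of $x$ are integer multiples of $8^{-g(x)}$. Fix a Borel injection $\iota$ of the feedback space into $[0,1)$. The new game has actions $(x,\delta)$ with $0<\delta\le8^{-g(x)}$, and both its loss and its feedback are
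$$\ell'\big((x,\delta),y\big)=\tfrac18+\ell(x,y)+\delta\,\iota\big(\phi(x,y)\big)\in[0,1].$$

Given the action, the values $\ell'$ and $\phi$ determine each other. The infimum of the total loss over fixed actions increases by exactly $T/8$. Write $V'_m$ for the minimax regret of the new game. Playing with $\delta\le1/T$ shows that $V_0'(T)\le V_0(T)+1$.

Conversely, any strategy for the new game can be simulated in the old one by dropping $\delta$. This creates no additional switches and does not increase the regret. Hence $V_m'(T)\ge V_m(T)$ for every $m\ge0$.

Lemma 4 now gives $V_0'(T)=\Theta(T^\alpha)$. The lower bound on $V_m(T)$ carries over to $V_m'(T)$, and Corollary 1 supplies the matching upper bound. □

## 5 Discussion and Open Problems

We have determined the largest effect that blinding can have on a problem with regret $T^\alpha$. This extends the contrast drawn in [9] between feedback and loss. Charging for switches raises the regret exponent of the multi-armed bandit from $\frac12$ to $\frac23$ [8]. Hiding the feedback for a bounded time after switches cannot raise the exponent of any problem. Even so, the class of easy problems, in the strict sense of $O(\sqrt T)$ regret, is not closed under blinding.

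The bound in Theorem 1 has the form of the classical bound for feedback delayed by about $mL$ rounds [11]. A true delay of $m$ rounds needs only $m+1$ interleaved copies of the base algorithm and has no logarithmic overhead. Theorem 2 therefore separates the two models. On the same bandit game, a one-round delay keeps the regret at $O(\sqrt T)$, whereas one round of blinding does not.

Several questions remain. Our hard game is built for the purpose and has infinitely many actions. Does the overhead occur in a natural class, such as bandit convex optimization, and which games can be blinded at a constant-factor cost? Our lower bound also requires $m\le T^{(1-\alpha)/7}$, because a player who sees a run of traps begin can abandon its action immediately. We do not know whether a player can exploit this to beat Corollary 1 for much larger $m$.
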